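# Ten HODLR factors in $d$ dimensions

Claude

*Autonomous unpublished manuscript*

### Well-conditioned Hermitian HODLR$d$D matrices and Matérn kernel matrices on uniform grids

**Abstract.** In dimension $d\ge2$, a single HODLR matrix represents a singular kernel poorly, because face-sharing clusters have large rank. This led to the HODLR$d$D format. We ask whether a *product* of a few square HODLR matrices can do the job instead, and how the number of factors depends on $d$. For $N$ particles on a uniform grid, we prove that ten factors on two fixed trees suffice in every dimension for three classes of matrices. The first two are HODLR$d$D matrices that are invertible and Hermitian, or that have a positive definite Hermitian part. For these, the factors have rank polynomial in the HODLR$d$D rank, in a condition number and in $\log(N/\epsilon)$, where $\epsilon$ is the tolerance. The third class consists of the Matérn kernel matrices of integer or half-integer smoothness, including $e^{-r}$. They are ill-conditioned, yet the rank is polynomial in $\log(N/\epsilon)$ alone. The degrees of these polynomials grow with $d$. We also show that some hypothesis is needed, by exhibiting an orthogonal HODLR$d$D matrix with no short low-rank factorization on any shifted trees. The results concern existence, and no fast construction is claimed.

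## 1. Introduction

Hierarchically off-diagonal low-rank (HODLR) matrices are the simplest hierarchical matrices. Every off-diagonal block is compressed, and inverses and determinants follow from exact recursions [1, 2]. Kernel matrices in one dimension fit this format with small rank.

Khan, Kandappan and Ambikasaran [3] examined what happens in $d$ dimensions. They bound the rank between two clusters of $N$ particles that share a $d'$-dimensional face by $N^{d'/d}$, up to logarithms, and they observe growth like a power of $N$ when $d'\ge1$. Their HODLR$d$D format therefore compresses only far-field and vertex-sharing blocks. It has an almost linear matrix-vector product, but the HODLR recursions no longer apply to it.

This suggests a question about the two formats. ***Is a HODLR$d$D matrix a product of a few HODLR matrices of the same size and of small rank? If so, how many are needed in dimension $d$?*** Such a product expresses a $d$-dimensional solve or determinant through a few HODLR solves or determinants.

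One would expect the number to grow with $d$, since the walls of $d$ trees in general position still meet. We show that it does not. The reason is the face-sharing exponent itself. A box of side $\lambda$ contains $\lambda^d$ unknowns, but it exchanges only about $\lambda^{d-1}$ linear combinations of them with its exterior. The remaining unknowns can serve as workspace, provided that their values are restored.

## 2. Existing works and novelty of this work

Weak admissibility was introduced in one dimension in [1] and extended to vertex-sharing clusters in [3]. The recent article [4] builds on the same condition. These works approximate a kernel matrix by one hierarchical matrix. We know of no earlier result that uses a bounded number of square HODLR factors of polylogarithmic rank in all dimensions.

The closest works are the multilevel factorizations: recursive skeletonization with strong admissibility [5], multiscale sparse Cholesky factorization [6], and hierarchical LU factorization [7]. Our results differ from them as follows.

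- In [5, 6], the number of sequential stages grows with the depth of the tree and with $d$. Our Theorem 3.4 collapses any product of polylogarithmically many local stages of polylogarithmic rank into ten HODLR factors.
- Hierarchical LU has two factors, but they are strongly admissible matrices and not HODLR matrices.
- These works give practical algorithms, whereas our theorems are structural.

Shifted trees are a standard tool in geometry [8]. If each pair of points must be served by a single tree, the dimension does matter: a constant-stretch tree cover in $\mathbb R^d$ needs exactly $d$ trees [9]. A product can pass an interaction from one tree to another, and then two trees are enough.

In one dimension, Strang [10] factored banded matrices with banded inverses into block diagonal matrices. Our counterexample shows that the analogous statement fails for HODLR$d$D matrices. It is modelled on the flow index of quantum walks [11].

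Several ingredients are borrowed.

- Computing with commutators on registers that already hold data goes back to Ben-Or and Cleve [12] and to catalytic computation [13].
- Shortening a word of matrices with the help of extra copies is an idea from algebraic $K$-theory, going back to Whitehead's lemma; see Dennis and Vaserstein [14]. Our cyclic arrangement of the copies resembles Feynman's clock [15].
- The compressibility of inverse kernel matrices of this type is known [6, 16]. We prove the version that we need by the decay argument of Målqvist and Peterseim [17].

***Main highlights of this article:***

1. An exact theorem that turns multilevel factorizations into ten HODLR factors, with no enlargement of the matrix.
2. Ten-factor approximations of well-conditioned Hermitian HODLR$d$D matrices, and of Matérn matrices of integer or half-integer smoothness.
3. An exact representation of every HODLR$d$D matrix as a block diagonal matrix plus a product of two HODLR matrices.
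4. Lower bounds showing that good conditioning alone is insufficient, and that two factors on our trees are too few when $d\ge3$.

***Outline of the article.*** Section 3 fixes the notation and states the theorems. Section 4 proves the exact factorizations. Section 5 applies them to kernel matrices, and Section 6 proves the lower bounds.

## 3. Preliminaries

- **Particles.** Let $d\ge2$, $n=2^\ell$ with $\ell\ge3$, $V=\{0,\dots,n-1\}^d$ and $N=n^d$. Distances and diameters refer to the maximum norm. The side of a lattice cube is its number of points per edge.
- **Conventions.** Matrices are real or complex, $\|\cdot\|$ is the spectral norm, and $\operatorname{Re}A=(A+A^*)/2$. The positive constants $C,c$ depend only on $d$, except in the Matérn case. Rank parameters are at least $1$.
- **Shifted trees.** For $\sigma\in\mathbb Z^d$, the cells of height $h\le\ell$ are the nonempty sets $V\cap(\sigma+2^h(k+[0,1)^d))$, $k\in\mathbb Z^d$. At greater heights the only cell is $V$.
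- **The two trees.** The tree $T_0$ has $\sigma=0$, and $T_1$ has $\sigma=\lfloor n/3\rfloor(1,\dots,1)$. The binary digits of $\lfloor n/3\rfloor$ alternate, so its residue modulo $2^h$ lies in $[2^h/4,\,3\cdot2^h/4]$ for $2\le h\le\ell$. Checking each coordinate shows that cells $P_0\in T_0$ and $P_1\in T_1$ of equal height $h\ge2$ satisfy
$$\operatorname{dist}(P_0,P_1)\le 2^h/4\ \Longrightarrow\ P_0\cap P_1\ne\emptyset.\tag{3.1}$$
- **HODLR matrix of rank $r$ on a tree.** Every block between two distinct children of a cell has rank at most $r$.
- **HODLR$d$D matrix of rank $p$.** This is the format of [3] on $T_0$. The far-field and vertex-sharing blocks have rank at most $p$, and the leaves hold at most $p$ particles.
- **Standard partition with leaf height $h_0$.** Two cells of $T_0$ of equal height are neighbors if their indices $k$ differ by at most one in each coordinate. The blocks are the pairs $X\times Y$ of cells of equal height $h\in[h_0,\ell)$ whose parents are neighbors, and such that either $h=h_0$ or $X,Y$ are not neighbors. These blocks partition $V\times V$. Each cell occurs in at most $C$ of them, and $\operatorname{diam}(X\cup Y)<4\cdot2^h$. Unless stated otherwise, $h_0=0$.
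- **Far-field rank.** Suppose that the row and column indices of $A$ have positions in $\mathbb R^d$, not necessarily distinct. We put
$$\rho(A)=\max\{\operatorname{rank}A(X,Y):\operatorname{dist}(X,Y)>\operatorname{diam}Y\}.$$
This quantity is subadditive under sums and direct sums, and it does not increase on passing to a submatrix. Standard blocks between non-neighbors have rank at most $\rho(A)$.
- **Layer of rank $p$.** This is an invertible matrix $I+\sum_Q B_Q$, where the $Q$ are disjoint lattice cubes of equal side, and each $B_Q$ has rank at most $p$ and is supported on $(Q\cap V)\times(Q\cap V)$. We call the commuting matrices $I+B_Q$ its *gates*.

**Lemma 3.1.** *All standard blocks of a HODLR$d$D matrix of rank $p$ have rank at most $p$. Any matrix $A$ with this property satisfies $\rho(A)\le Cp\ell$.*

*Proof.* A standard block either lies inside a compressed block or has at most $p$ rows.

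Now let $\operatorname{dist}(X,Y)>\operatorname{diam}Y$. If a standard block of height $h$ meets $X\times Y$, then $\operatorname{diam}Y<4\cdot2^h$. So at most $C$ blocks of each height meet $X\times Y$. ∎

**Lemma 3.2.** $\rho(A_M\cdots A_1)\le(3M+3)^d\sum_j\rho(A_j)$.

*Proof.* Let $\Delta=\operatorname{dist}(X,Y)>\operatorname{diam}Y$ and $g=\Delta/(M+1)$. Put $Y_0=Y$, and let $Y_j$ consist of the row indices of $A_j$ within distance $jg$ of $Y$.

We have $\operatorname{dist}(Y_j^c,Y_{j-1})>g$, and $Y_{j-1}$ splits into at most $(3M+3)^d$ sets of diameter at most $g$. Hence
$$\operatorname{rank}A_j(Y_j^c,Y_{j-1})\le(3M+3)^d\rho(A_j).$$
For $v$ supported in $Y$, require successively that $A_j\cdots A_1v$ be supported in $Y_j$. The codimension of these conditions is at most the sum of the ranks above. When they hold, $A_M\cdots A_1v$ vanishes on $X$. ∎

The next lemma is the factorization used in the HODLR solver of [2].

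**Lemma 3.3.** *Let $H^{(0)},\dots,H^{(m)}=H$ be the block diagonal parts of $H$ for nested partitions of $V$. Assume that each partition is induced by cubes of equal side, and that the first consists of single points. If every $H^{(j)}$ is invertible and every diagonal block of $H^{(j+1)}-H^{(j)}$ has rank at most $p$, then $H$ is a product of $m+1$ layers of rank $p$.*

*Proof.* The diagonal matrix $H^{(0)}$ is a layer, and
$$H^{(j+1)}=H^{(j)}\big(I+(H^{(j)})^{-1}(H^{(j+1)}-H^{(j)})\big).\qquad∎$$

A **ten-factor product of rank $r$** is a product $H_1\cdots H_{10}$ of invertible $N\times N$ HODLR matrices of rank $r$, with the odd factors on $T_0$ and the even factors on $T_1$.

> **Main theorems**
>
> **Theorem 3.4.** *Every product of $M\ge1$ layers of rank $p$ equals a ten-factor product of rank at most $C(M^{d+3}p\,\ell^2)^d$. The factors are real if the layers are real.*
>
> **Theorem 3.5.** *Let $0<\epsilon<1/2$. In each of the following cases there is a ten-factor product $\tilde A$ with $\|A-\tilde A\|\le\epsilon\|A\|$.*
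>
> *(a) $A\ne0$ is a HODLR$d$D matrix of rank $p$, and $\operatorname{Re}A\succeq\kappa^{-1}\|A\|I$.*
>
> *(b) $A$ is a Hermitian HODLR$d$D matrix of rank $p$ with condition number at most $\kappa$.*
>
> *(c) $A(x,y)=k_\nu(w\|x-y\|_2/n)$, where $w>0$ and $k_\nu$ is the Matérn kernel of smoothness $\nu\in\{\frac12,1,\frac32,\dots\}$. For example, $k_{1/2}(r)=e^{-r}$.*
>
> *In (a) and (b), the rank is at most $C(p\kappa\log(N/\epsilon))^C$. In (c), it is at most $C\log^C(N/\epsilon)$, where $C$ also depends on $\nu$ and $w$. For real $A$, the factors are real in (a) and (c). In (b) they may be complex.*
>
> **Theorem 3.6.** *Every HODLR$d$D matrix of rank $p$ equals $D+H_0H_1$, where $D$ is block diagonal over a partition of $V$ into boxes and $H_i$ is an $N\times N$ HODLR matrix on $T_i$. The block sizes and the ranks are at most $C(p\ell)^d$.*
>
> **Theorem 3.7.** *(i) There is a permutation matrix $A$ such that $A$ and $A^{-1}$ are HODLR$d$D matrices of rank $1$, and the following holds. If $\|A-H_1\cdots H_k\|<1$, where the $H_j$ are HODLR matrices of rank $r$ on arbitrary shifted trees, then*
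> $$k^2r\ge c\,n^{1-1/d}/\ell^2 .$$
> *(ii) There is a real symmetric HODLR$d$D matrix $A$ of rank $1$, with spectrum in $[\frac12,\frac32]$, for which the following holds. If $H_i$ is a HODLR matrix of rank $r$ on $T_i$, and $H_0H_1$ or $H_1H_0$ is at distance less than $\frac12$ from $A$, then $r\ge c\,n^{d-2}$.*

## 4. Factorization on two trees in $d$ dimensions

### 4.1. Rooms

Fix $\lambda=2^{h_0}$ with $2\le h_0<\ell$. A **room** is a nonempty intersection of a $T_0$-cell and a $T_1$-cell of height $h_0$. It is a box whose sides lie between $\lambda/4$ and $\lambda$. In either tree, each cell of height at least $h_0$ is a union of rooms.

We first work with auxiliary indices, and later place them inside $V$. A **located set** is a finite set in which each index is assigned to a room. Its **load** is the largest number of indices assigned to one room. An index belongs to the cells that contain its room. Its position is the lowest corner of the $T_0$-cell of height $h_0$ to which it belongs.

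For a matrix between located sets, define the **cut rank**
$$r_i(H)=\max\{\operatorname{rank}H(E^c,E):E\in T_i\text{ has height at least }h_0\}.$$
It is subadditive under sums and direct sums. It is also subadditive under products, because
$$(HH')(E^c,E)=H(E^c,E)H'(E,E)+H(E^c,E^c)H'(E^c,E).$$
Call a matrix **room-diagonal** if it couples only indices in the same room. Both of its cut ranks are then zero.

The grid $V$ is itself a located set. A matrix $H$ on $V$ is HODLR on $T_i$ with rank at most $\max(r_i(H),\lambda^d)$, since the cells below height $h_0$ have at most $\lambda^d$ points.

**Lemma 4.1.** *If the loads and $r_i(H)$ are at most $b$, then $\rho(H)\le Cb$.*

*Proof.* Let $\Delta=\operatorname{dist}(X,Y)>\operatorname{diam}Y$. If $\Delta<2\lambda$, then $|Y|\le Cb$.

Otherwise, take the largest $h\ge h_0$ with $2^{h+1}\le\Delta$. The positions of two indices in one cell of height $h$ differ by less than $2^h+\lambda\le\Delta$. So the cells of $T_i$ of height $h$ that meet $Y$ do not meet $X$. There are at most $C$ such cells. ∎

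### 4.2. Two factors

**Lemma 4.2.** *Let $B$ be a matrix between located sets whose standard blocks, for leaf height $h_0$, have rank at most $b$. Then $B=B_0B_1$, where the inner index set has load at most $Cb\ell$ and $r_i(B_i)\le Cb\ell$. There is also a factorization $B=B_1'B_0'$ with the same bounds.*

*Proof.* Consider a standard block $X\times Y$ of height $h$. Let $P_0$ be the $T_0$-cell of height $h+4$ that contains $X$. Split $Y$ according to the $T_1$-cells $P_1$ of height $h+4$. This gives at most $2^d$ pieces $B(X,Y\cap P_1)$.

For each piece, $\operatorname{dist}(P_0,P_1)<4\cdot2^h$. By (3.1), $P_0\cap P_1$ contains a room. Factor the piece through $b$ new indices located in that room. The left factor is then supported on $P_0\times P_0$, and the right factor on $P_1\times P_1$. Concatenating the factors of all the pieces gives $B_0$ and $B_1$.

For each $h$, a given cell serves as $P_0$ or $P_1$ for at most $C$ pieces. Hence a room is used at most $C\ell$ times. Moreover, a piece contributes to $B_i(E^c,E)$, $E\in T_i$, only if $P_i\supsetneq E$. This happens for at most $C\ell$ pieces.

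Exchanging the roles of rows and columns gives the second factorization. ∎

*Proof of Theorem 3.6.* Let $\lambda$ be the least power of two above $C_0p\ell$, with $C_0$ large. If $\lambda\ge n$, take $D=A$.

Otherwise, let $D$ be the room-diagonal part of $A$, and let $R$ be a room. In the standard partition with leaf height $0$, at most $C(1+\lambda/2^h)^{d-1}$ blocks of height $h$ meet $R^c\times R$. Summing over $h$ gives
$$\operatorname{rank}A(R^c,R)\le Cp(\lambda^{d-1}+\ell)\le Cp\lambda^{d-1}.$$
So Lemma 4.2 applies to $A-D$ with $b=Cp\lambda^{d-1}$.

The inner load is at most $Cp\ell\lambda^{d-1}$, which is at most $(\lambda/4)^d$ when $C_0$ is large. We may therefore identify the inner indices with distinct particles of their rooms. Padding $B_0$ and $B_1$ with zeros gives $H_0$ and $H_1$. ∎

For disjoint located sets $\Omega_1,\Omega_2,\dots$ and $i\ne j$, let $e_{ij}(B)$ be the identity with $B$ added in the block $\Omega_i\times\Omega_j$. We call such a matrix a **shear**.

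**Lemma 4.3.** *Suppose that $\rho(B)$ and the loads of $\Omega_1,\Omega_2$ are at most $b$. Then there is a located set $\Omega_3$ of load at most $Cb\ell$ such that*
$$e_{12}(B)\oplus I=uvu^{-1}v^{-1}.$$
*Here $u$ is a shear between $\Omega_1$ and $\Omega_3$, $v$ is a shear between $\Omega_2$ and $\Omega_3$, and $r_0(u^{\pm1}),\,r_1(v^{\pm1})\le Cb\ell$. The same statement holds for $e_{21}(B)$.*

*Proof.* The standard blocks of $B$ have rank at most $2^db$, so Lemma 4.2 applies. For $e_{12}(B)$, take $u=e_{13}(B_0)$ and $v=e_{32}(B_1)$. For $e_{21}(B)$, take $u=e_{31}(-B_0')$ and $v=e_{23}(B_1')$. Both identities follow by multiplying out. ∎

### 4.3. Ten factors

*Proof of Theorem 3.4.* Let $A=Z_M\cdots Z_1$ be the given product. Let $\lambda$ be the least power of two above $C_0M^{d+3}p\ell^2$. The constant $C_0$ is chosen in Step 5, and no other constant depends on it until then. If $\lambda\ge n$, take $H_1=A$ and let the other factors be $I$. Otherwise put
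$$b=4dMp\lambda^{d-1}.$$

**Step 1: freeing most of the unknowns.** Write $Z_j=D_j(I+U_jW_j)$. The matrix $D_j$ is the product of the gates that lie within a single room. Each remaining gate, which we call *crossing*, supplies $p$ columns of $U_j$ and $p$ rows of $W_j$, all supported in its cube.

Put $\hat D_j=D_j\cdots D_1$ and $\hat D_0=I$. These matrices are room-diagonal, and
$$A=\hat D_M\,(I+\hat U_M\hat W_M)\cdots(I+\hat U_1\hat W_1),\qquad \hat U_j=\hat D_{j-1}^{-1}U_j,\quad \hat W_j=W_j\hat D_{j-1}.$$

A crossing gate that meets a room $R$ contains a point on a face of $R$. So each layer has at most $2d\lambda^{d-1}$ such gates. It follows that the restrictions to $R$ of all columns of all the $\hat U_j$ and $\hat W_j^*$ span a space of dimension at most $b$.

In each room, extend an orthonormal basis of this space to a full orthonormal basis. This gives a room-diagonal unitary matrix $F$ and a set $\Omega\subset V$ of load at most $b$ such that
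$$A=\hat D_MF\,(S\oplus I)\,F^*,\qquad S=S_M\cdots S_1,\qquad S_j=I+U_j'W_j',\tag{4.1}$$
where the $S_j$ act on $\Omega$. We have $W_j'U_j'=W_jU_j$, which is block diagonal with one block per gate. The columns of $U_j'$ and rows of $W_j'$ that belong to a gate are supported in the rooms that meet this gate.

**Step 2: a long product on the two trees.** Fix $j$. Locate the $p$ inner indices of each crossing gate in one room that meets the gate. The resulting set has load at most $b$. The matrix $I+W_j'U_j'$ on this set is room-diagonal. It is invertible, because its determinant equals that of $I+U_jW_j$.

We claim that $\rho(U_j'),\rho(W_j')\le Cb$. Let $s$ be the side of the gates, and let $\operatorname{dist}(X,Y)>\operatorname{diam}Y$. A gate contributes to the block $X\times Y$ only if $\operatorname{diam}Y<s+2\lambda$. If $s\le\lambda$, this forces $|Y|\le Cb$. If $s>\lambda$, then at most $C$ gates come within distance $\lambda$ of $Y$. The claim follows in both cases.

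Abbreviate $U=U_j'$ and $W=W_j'$. Eliminating $\begin{pmatrix}I&-U\\W&I\end{pmatrix}$ in the two possible orders gives
$$S_j\oplus I=e_{12}(U)\,e_{21}(W)\,\big(I\oplus(I+WU)\big)\,e_{12}(-U)\,e_{21}(-W).$$
Apply Lemma 4.3 to the four shears. The complete product is the identity on the auxiliary indices, so the same auxiliary indices can be reused for every $j$. We obtain
$$S':=S\oplus I=\Theta_k\cdots\Theta_1,\qquad k=17M,$$
on a located set $\Omega'$ of load at most $Cb\ell$. Each $\Theta_j$ has a *type* $i\in\{0,1\}$ for which $r_i(\Theta_j^{\pm1})\le Cb\ell$. By Lemma 4.1, $\rho(\Theta_j^{\pm1})\le Cb\ell$.

**Step 3: running all the factors at once.** Take $k$ copies of $\Omega'$, numbered modulo $k$ and located in the same rooms as the original. Let $\Pi$ send copy $j-1$ to copy $j$. It is room-diagonal. Put $G_0=I$ and $G_j=\Theta_j\cdots\Theta_1$, and define
$$G=G_0\oplus\cdots\oplus G_{k-1},\qquad \Sigma=(S'\oplus I\oplus\cdots\oplus I)\,\Pi,\qquad \Lambda=G\Sigma G^{-1}.$$

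The matrix $\Lambda$ sends copy $j-1$ to copy $j$ by $\Theta_j$, for $1\le j\le k$. Hence $\Lambda=\Lambda_1\Pi\Lambda_0$, where $\Lambda_i$ is a direct sum of identities and of the $\Theta_j$ of type $i$. The factors of type $0$ are placed on their source copies, and those of type $1$ on their target copies.

Put $b'=CM^{d+2}b\ell$. The load of the $k$ copies and the cut ranks $r_i(\Lambda_i)$ are at most $b'$. By Lemma 3.2, so are $\rho(G^{\pm1})$ and $\rho(\Sigma^{\pm1})$.

**Step 4: four shears.** Let each of $\Omega_1$ and $\Omega_2$ consist of $k$ copies of $\Omega'$. Then
$$\Sigma\oplus\Lambda^{-1}=e_{12}\big((\Sigma-I)G^{-1}\big)\;e_{21}(G)\;e_{12}\big((\Sigma^{-1}-I)G^{-1}\big)\;e_{21}(-G\Sigma).\tag{4.2}$$
Indeed, the product of the first three shears is $\begin{pmatrix}\Sigma&0\\G&\Lambda^{-1}\end{pmatrix}$, and $\Lambda^{-1}G\Sigma=G$.

By Lemma 3.2, the four blocks in (4.2) have far-field rank at most $Cb'$. Use Lemma 4.3 to write the $j$th shear as $u_jv_ju_j^{-1}v_j^{-1}$, with a separate auxiliary set for each $j$. The matrices $v_j$ and $u_{j+1}$ act on disjoint sets of indices, so they commute. Therefore
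$$\Sigma\oplus\Lambda^{-1}\oplus I=u_1\cdot v_1\cdot(u_1^{-1}u_2)\cdot(v_1^{-1}v_2)\cdot(u_2^{-1}u_3)\cdot(v_2^{-1}v_3)\cdot(u_3^{-1}u_4)\cdot(v_3^{-1}v_4)\cdot u_4^{-1}\cdot v_4^{-1}.$$
These ten factors have cut rank at most $Cb'\ell$, alternately on $T_0$ and $T_1$. Furthermore,
$$(I\oplus\Lambda_0)\,(\Sigma\oplus\Lambda^{-1})\,(\Pi^{-1}\oplus\Lambda_1\Pi)=S\oplus I .$$
Absorb $I\oplus\Lambda_0$ into the first factor and $\Pi^{-1}\oplus\Lambda_1\Pi$ into the last. This expresses $S\oplus I$ as ten alternating factors of cut rank at most $Cb'\ell$.

**Step 5: returning to $V$.** The total load of all the indices used is at most
$$Cb'\ell\le CM^{d+3}p\,\ell^2\lambda^{d-1}.$$
For $C_0$ large, this is at most $(\lambda/4)^d$. We can thus identify all the auxiliary indices with distinct particles of $V\setminus\Omega$, each in its own room. Extend the factors by the identity on the unused particles.

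Finally, absorb the room-diagonal matrices $\hat D_MF$ and $F^*$ of (4.1) into the two outer factors. Each of the ten factors is invertible and is HODLR of rank at most $C\lambda^d$. ∎

**Remark 4.4.** Theorem 3.4 has a converse. After adding an arbitrarily small multiple of $I$, a HODLR matrix of rank $r$ on a shifted tree has all its diagonal blocks invertible. By Lemma 3.3, it is then a product of $\ell+2$ layers of rank $4^dr$. So, at polylogarithmic rank, ten HODLR factors approximate exactly the same matrices as polylogarithmically many layers.

## 5. Factorization of kernel matrices

### 5.1. From principal inverses to layers

**Lemma 5.1.** *Let $\|A\|\le1$, $\operatorname{Re}A\succeq\gamma I$ with $\gamma>0$, and $0<\epsilon<1$. Put $\delta=c\,\epsilon\gamma^3/\ell^2$, with $c$ sufficiently small. Suppose that $A$ and all the matrices $A(J,J)^{-1}$, $J\subset V$, are within $\delta$ of matrices of far-field rank at most $\rho_0$. Then $A$ is within $\epsilon$ of a product of at most $C\ell^2$ layers of rank $C\ell^{2d}\rho_0$.*

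*Proof.* We split the particles into $O(\ell)$ Cantor-like classes and perform block elimination over these classes.

*The classes.* Let $\beta=d\ell+1$, and write each coordinate of a particle with $\ell$ digits in base $\beta$. At least one digit value does not occur among these $d\ell$ digits. For $0\le a<\beta$, let $V_a$ be the set of particles whose least missing value is $a$.

*Elimination.* Let $A=LDU$ be the block factorization for the classes $V_0,\dots,V_{\beta-1}$, with $L$ and $U$ unit triangular. Put $J=V_0\cup\dots\cup V_a$ and $J^-=J\setminus V_a$. Then:

- $L(J^c,V_a)$ is the last block column of $A(J^c,J)A(J,J)^{-1}$;
- $U(V_a,J^c)$ is the last block row of $A(J,J)^{-1}A(J,J^c)$;
- $D_a=A(V_a,V_a)-A(V_a,J^-)A(J^-,J^-)^{-1}A(J^-,V_a)$.

These blocks have norm at most $2/\gamma$. Also $\operatorname{Re}D_a\succeq\gamma I$, because $x^*D_ax=z^*Az$ for a suitable extension $z$ of $x$.

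Substitute the assumed approximations into these formulas. Each block changes by at most $C\delta/\gamma$, and by Lemma 3.2 the new block has far-field rank at most $C\rho_0$. The resulting factors satisfy
$$\|A-\tilde L\tilde D\tilde U\|\le C\beta^2\delta/\gamma^3\le\epsilon,\qquad\operatorname{Re}\tilde D_a\succ0 .$$

*The triangular factors.* Each of $\tilde L$ and $\tilde U$ is a product of at most $\beta$ matrices $I+B$, where the rows and the columns of $B$ are supported on disjoint sets.

Group the standard blocks $X\times Y$ of $B$ according to their height $h$, the offset from $X$ to $Y$, and the index of $X$ modulo $7$. Within a group, the blocks lie in disjoint cubes of side $7\cdot2^h$. This gives $B=\sum_\mu B_\mu$ with at most $C\ell$ terms, and $B_\mu B_{\mu'}=0$ for all $\mu,\mu'$. Hence $I+B=\prod_\mu(I+B_\mu)$ is a product of $C\ell$ layers of rank $C\rho_0$.

*The diagonal factors.* Fix $a$ and put $t=a(1+\beta+\dots+\beta^{\ell-1})$. For $0\le j\le\ell$, let $\mathcal P_j$ be the partition into cubes of side $\beta^j$ with corners in $t(1,\dots,1)+\beta^j\mathbb Z^d$. Let $\mathcal P_{\ell+1}=\{V\}$. These partitions of $V$ are nested.

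We claim that two particles of $V_a$ in different cubes of $\mathcal P_j$ are more than $\beta^{j-1}$ apart. For $j=0$ this is clear. For $j\ge1$, their values $x,y$ in some coordinate satisfy $x<z\le y$ with $z\equiv t\pmod{\beta^j}$. The integer $z$ lies in a run of $\beta^{j-1}$ consecutive integers whose digit in position $j-1$ equals $a$. Neither $x$ nor $y$ lies in this run, which proves the claim.

A cube of $\mathcal P_{j+1}$ splits into at most $\beta^{2d}$ sets of diameter at most $\beta^{j-1}$, each inside one cube of $\mathcal P_j$. By the claim, each diagonal block of $\tilde D_a^{(j+1)}-\tilde D_a^{(j)}$ therefore has rank at most $C\beta^{2d}\rho_0$. Every $\tilde D_a^{(j)}$ is invertible, since its Hermitian part is positive definite. Lemma 3.3 now writes $\tilde D_a\oplus I$ as a product of $\ell+2$ layers.

In total we have used at most $C\beta\ell\le C\ell^2$ layers. ∎

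### 5.2. Well-conditioned HODLR$d$D matrices

*Proof of Theorem 3.5(a).* Scale so that $\|A\|=1$, and put $\gamma=1/\kappa$. Every principal submatrix $B$ satisfies $\|I-\gamma B\|^2\le1-\gamma^2$. Hence $B^{-1}$ is within $\delta$ of
$$\gamma\sum_{j<q}(I-\gamma B)^j,\qquad q=\lceil C\kappa^2\log(N\kappa/\epsilon)\rceil .$$
By Lemma 3.2, this polynomial has far-field rank at most $Cq^{d+2}\rho(A)$. By Lemma 3.1, $\rho(A)\le Cp\ell$. Now apply Lemma 5.1 and Theorem 3.4. ∎

*Proof of Theorem 3.5(b).* Again let $\|A\|=1$. Put $B_1=I+iA$ and $B_2=I-B_1^{-1}$, so that $A=-iB_1B_2$. We have $\operatorname{Re}B_1=I$ and $\|B_1\|\le2$.

The matrix $B_2$ is normal, with eigenvalues $(\mu^2+i\mu)/(1+\mu^2)$, where $\mu$ runs over the eigenvalues of $A$. Thus $\|B_2\|\le1$ and $\operatorname{Re}B_2\succeq I/(2\kappa^2)$.

In $B_2$, replace $B_1^{-1}$ by a polynomial as above, with error at most $\epsilon/(8\kappa^2)$. The resulting matrix $\tilde B_2$ has norm at most $2$ and satisfies $\operatorname{Re}\tilde B_2\succeq I/(4\kappa^2)$. Its far-field rank is at most $Cp\ell\log^{d+2}(\kappa/\epsilon)$.

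The proof of (a) used the HODLR$d$D structure only through $\rho$. It therefore approximates $B_1$ and $\tilde B_2$ by products of layers, each to relative error $\epsilon/20$. Apply Theorem 3.4 once to the concatenation of the two products. ∎

**Remark 5.2.** Consider the four-dimensional integral equation of [3], discretized by piecewise constant collocation with exact cell integrals. Its matrix is $I-K$, where $K$ is symmetric with nonnegative entries. Comparison with a ball of volume $16$ bounds the row sums of $K$ by $\sqrt2/\pi<0.46$. So part (a) applies, with $\kappa\le6$, to any HODLR$d$D approximation of this matrix with error at most $1/4$.

### 5.3. Matérn kernel matrices

*Proof of Theorem 3.5(c).* Choose $\bar d\in\{d,d+1\}$ so that $m=\nu+\bar d/2$ is an integer. Regard $\xi_x=wx/n$ as points of $\mathbb R^{\bar d}$. The Fourier transform of the kernel on $\mathbb R^{\bar d}$ is a positive multiple of $(1+|\omega|^2)^{-m}$ [18, Chapters 6 and 10]. So it is the reproducing kernel of $H^m(\mathbb R^{\bar d})$ for an inner product
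$$\langle u,v\rangle=\sum_{|\alpha|\le m}c_\alpha\int\partial^\alpha u\,\partial^\alpha v,\qquad c_\alpha>0 .$$
Write $k_x$ for the kernel centered at $\xi_x$. A subscript on $\langle\cdot,\cdot\rangle$ restricts the integrals to a set.

*Conditioning.* Let $\phi_x$ be a scaled bump function with $\phi_x(\xi_x)=1$, supported within distance $w/(2n)$ of $\xi_x$. Then $\langle\phi_x,\phi_x\rangle\le Cn^{2\nu}$. The quantity $f^TA(J,J)^{-1}f$ is the least squared norm of an interpolant of $f$. Using the interpolant $\sum_x f_x\phi_x$ gives
$$f^TA(J,J)^{-1}f\le Cn^{2\nu}\|f\|^2.\tag{5.1}$$
Also $1\le\|A\|\le N$. So $A/\|A\|$ satisfies the first hypothesis of Lemma 5.1 with $\gamma\ge cN^{-C}$.

*Decay.* Let $X\times Y$ be a standard block of height $h$ between non-neighbors. Let $Q\subset\mathbb R^{\bar d}$ be the cube of side $2^hw/n$ with the same center as the points of $X$. It contains the supports of the $\phi_x$, $x\in X$. Its concentric double $2Q$ contains no point of $Y$.

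Divide $2Q$ into $(4q)^{\bar d}$ equal small cubes, of side $\tau\le w$. Suppose that $u\in H^m$ has two properties:

1. $\langle u,\chi u\rangle=0$ for all smooth $\chi$ supported in $2Q$;
2. on each small cube, $u$ is $L^2$-orthogonal to the polynomials of degree less than $m$.

By property 2 and the Poincaré inequality, $\|\partial^\alpha u\|_{L^2}\le C\tau^{m-|\alpha|}|u|_{H^m}$ on each small cube, for $|\alpha|\le m$.

Let $Q_j$ be $Q$ together with $j$ rings of small cubes, so that $Q_q=2Q$. Put $\mathcal E_j=\langle u,u\rangle_{Q_j}$. Choose $\chi$ equal to $1$ on $Q_j$, supported in $Q_{j+1}$, and with $|\partial^\alpha\chi|\le C\tau^{-|\alpha|}$. Property 1 and the Leibniz rule give
$$\mathcal E_j=-\langle u,\chi u\rangle_{Q_{j+1}\setminus Q_j}\le C(\mathcal E_{j+1}-\mathcal E_j).$$
Iterating this inequality yields
$$\langle u,u\rangle_Q\le e^{-cq}\langle u,u\rangle.\tag{5.2}$$

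*Blocks of the principal inverses.* Let $f$ be supported in $Y\cap J$. Put $v=A(J,J)^{-1}f$ and $u=\sum_{x\in J}v_xk_x$. Then $u(\xi_x)=f_x$ for $x\in J$, so $\chi u$ vanishes at all these points. This gives property 1.

Property 2 imposes at most $Cq^{\bar d}$ linear conditions on $f$. Suppose that they hold. Since $v_x=\langle u,\phi_x\rangle$, the bounds (5.1) and (5.2) give
$$\sum_{x\in X\cap J}v_x^2\le Cn^{4\nu}e^{-cq}\|f\|^2 .$$

*Blocks of $A$.* Let $f$ be supported in $Y$, and put $u=\sum_yf_yk_y$. Property 1 holds again, and $\langle u,u\rangle\le N\|f\|^2$. Under the conditions of property 2, the Sobolev inequality on $Q$ gives
$$|(Af)_x|^2=|u(\xi_x)|^2\le Cn^{\bar d}Ne^{-cq}\|f\|^2,\qquad x\in X .$$

In both cases the block is therefore within $CN^Ce^{-cq}$ of a matrix of rank at most $Cq^{\bar d}$. Take $q=\lceil C\log(N/\epsilon)\rceil$, and replace every such block by its approximation. By Lemma 3.1, the remaining hypothesis of Lemma 5.1 holds for $A/\|A\|$ with $\rho_0=C\ell q^{d+1}$. Theorem 3.4 completes the proof. ∎

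## 6. Matrices without short factorizations

*Proof of Theorem 3.7(i).* In every $(x_1,x_2)$-plane, rotate each concentric square ring of the grid by one step. Let $A$ be the matrix of this permutation. Each particle moves to a face neighbor, so $A$ and $A^{-1}$ are HODLR$d$D matrices of rank $1$. We orient the rings so that $x_1$ increases by one in the region $n/4\le x_1<3n/4$, $x_2<n/4$.

By Remark 4.4, it suffices to prove the following. If a product $\tilde A$ of $M$ layers of rank $p$ satisfies $\|A-\tilde A\|<1$, then $M^2p\ge c\,n^{1-1/d}$.

Put $s=\lceil n^{1/d}\rceil$ and $t=Ms$. If $3t>n/2$, the bound already holds. Otherwise, measure $x_1$ from $n/4$, and set
$$\Phi=\{0,\dots,n/4-1\}^{d-1},\qquad X=[t,3t)\times\Phi,\qquad Y=[0,2t)\times\Phi .$$
The block $A(X,Y)$ has $(t+1)|\Phi|$ singular values equal to one. Hence
$$\operatorname{rank}\tilde A(X,Y)\ge(t+1)|\Phi|.\tag{6.1}$$

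*Deleting a few gates.* Consider the tube $[-t,3t)\times\Phi$. Delete each gate that meets the tube and either has side greater than $s$ or is not contained in $\mathbb Z\times\Phi$. The number of such gates in one layer is at most
$$C\big(t\,n^{d-1}s^{-d}+t\,n^{d-2}\big)\le Ct\,n^{d-2}.$$
So the product changes by a matrix of rank at most $CMp\,t\,n^{d-2}$.

A vector supported in $Y$ now stays in the tube through all $M$ layers. We may therefore also delete the gates that miss the tube, without changing the columns indexed by $Y$. Call the resulting product $A'$.

*Splitting the remaining gates.* Number the layers in the order in which they act. Call a gate of layer $j$ *late* if it contains a point with $x_1\ge2t-(j-1)s$, and *early* otherwise. If a gate overlaps a late gate of an earlier layer, then it is itself late. Consequently
$$A'=A_{\rm late}A_{\rm early}.$$
The early gates lie in $\{x_1<2t\}$, and the late gates lie in $\{x_1\ge t\}$. So $A'(X,Y)$ factors through the indices in $[t,2t)\times\Phi$, and its rank is at most $t|\Phi|$.

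Comparing with (6.1) gives $|\Phi|\le CM^2p\,s\,n^{d-2}$, which is the required bound. ∎

*Proof of Theorem 3.7(ii).* Let $\sigma=\lfloor n/3\rfloor$, $X=\{x_1<n/2\}$ and $Y=\{x_2<\sigma\}$. The set $X$ is a union of children of $V$ in $T_0$, and $Y$ is such a union in $T_1$. So $H_0(X,X^c)$ and $H_1(Y^c,Y)$ have rank at most $4^dr$. Splitting the inner index over $X^c$, $X\setminus Y$ and $X\cap Y$ gives
$$\operatorname{rank}\,(H_0H_1)(X,Y)\le|X\cap Y|+2\cdot4^dr .$$

Let $A$ be the identity plus symmetric entries $\frac12$ that join $(n/2-1,\sigma,z)$ to $(n/2,\sigma-1,z)$, for all $z\in\{0,\dots,n-1\}^{d-2}$. This is a HODLR$d$D matrix of rank $1$ with spectrum in $[\frac12,\frac32]$. The block $A(X,Y)$ has $|X\cap Y|+n^{d-2}$ singular values that are at least $\frac12$. Hence $\|A-H_0H_1\|<\frac12$ forces $2\cdot4^dr\ge n^{d-2}$. The order $H_1H_0$ follows by transposition. ∎

## 7. Conclusion

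On uniform grids, the face-sharing ranks that defeat one HODLR matrix do not defeat a product of ten. Two trees suffice in every dimension, with polylogarithmic rank, for well-conditioned Hermitian HODLR$d$D matrices of polylogarithmic rank and for the Matérn matrices considered here. Without symmetry or positivity, a net flow across a face can rule out every short factorization on shifted trees, even for an orthogonal matrix.

Our rank bounds are asymptotic, with logarithmic exponents of order $d^2$. We have not bounded the conditioning of the factors or the cost of computing them, and we report no numerical experiments. For $d\ge3$, the least number of factors on $T_0$ and $T_1$ that works in Theorem 3.5(a) lies between three and ten. Its exact value is open, as is the extension to non-uniform particle distributions.
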